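\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\begin{document}

\title{Compressed Sensing Using Reed--Solomon Matrices\\
with a Nearly Linear Number of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study basis pursuit with the $lq\times q^r$ binary matrices whose columns
are the graphs of the polynomials of degree less than $r$ over $\F_q$,
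restricted to $l$ evaluation points. This class contains the DeVore matrices
and, for $r=2$, the array code and Euler square matrices of girth six. In the
latter case Lotfi and Vidyasagar proved robust $k$-sparse recovery for $k<l$.
We show that their bound is sharp for array codes up to a factor
$O(\log^2 l)$, and that other explicit evaluation points do far better. For
fixed $r,s$ and $q=p^s$ with $p$ prime, we construct $q^{1/s}$ points that give
robust recovery of order $k=\Omega(q)$, the largest order possible in this
class. A second construction reaches $k\ge q^{1-\delta}$ with only
$\exp(O((\log\log q)^2))$ points, whereas about $\log k$ points are necessary.
In particular, $k^{1+o(1)}$ measurements suffice with Euler square matrices.
Both results come from proving that these explicit Reed--Solomon codes are
unbalanced lossless expanders. For sets of this size the best previous bound,
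due to Lund and Potukuchi, needed about $\sqrt{k}$ random evaluation points.
\end{abstract}

\section{Introduction}\label{sec:intro}

In compressed sensing one seeks a vector $x\in\R^n$ with only $k$ significant
components, given $m\ll n$ noisy linear measurements of it. Let $A$ be the
measurement matrix and let the data $y$ satisfy $\|y-Ax\|_1\le\eta$. The
\textit{basis pursuit} estimate is
\begin{equation}\label{eq:bp}
\hat x:=\argmin_z\|z\|_1\quad\mbox{s.t.}\quad\|y-Az\|_1\le\eta .
\end{equation}
Random Gaussian matrices recover all $k$-sparse vectors with
$m=O(k\log(n/k))$ rows. Deterministic binary matrices are cheaper to store and
to apply, and the most familiar ones come from polynomials over a finite field
$\F_q$. One chooses $l$ evaluation points and uses the graphs of the
polynomials as columns. Linear polynomials give $lq\times q^2$ matrices of
girth six.

Lotfi and Vidyasagar \cite{LV} proved that these girth-six matrices achieve
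robust $k$-sparse recovery whenever $k<l$, so that $m\approx k\sqrt n$. They
also showed that no column-regular binary matrix can meet their girth-based
sufficient condition with substantially fewer rows. They asked for a matching
\textit{necessary} condition, bounding the column weight $l$ from below in
terms of $k$. Behind this lies the question of whether about $k^2$ rows is a
true limit for such matrices, or only a limit of the analysis.

We show that the answer depends on the evaluation points, although the
dimensions, the girth and the coherence do not. For the consecutive points of
an array code, the guarantee $k<l$ is nearly sharp. For explicit points in
suitable extension fields, the column weight can be lowered from $k$ to
$\exp(O((\log\log k)^2))$, and the number of measurements to $k^{1+o(1)}$. The
same holds for polynomials of any fixed degree.

In the language of coding theory, we construct Reed--Solomon codes whose graphs
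are lossless expanders of very small degree. Guruswami asked how many random
evaluation points are needed to expand all sets of $\Omega(q)$ codewords. Lund
and Potukuchi \cite{LP} obtained $O(\sqrt q\log q)$, and asked for explicit
points that improve on the elementary bound $O(q)$. Over $\F_{p^s}$, our first
construction uses $q^{1/s}$ explicit points, for every fixed $s$.

The evaluation points are the values of a polynomial map $g$ on $\F_p$ or on
$\F_p^d$. The graph of $t\mapsto f(g(t))$ is then a curve, or a variety, over
$\F_p$, and we must bound how often such graphs cross. Interpolation puts them
on a common hypersurface. Differentiating its equation gives further equations,
but these involve derivatives of $f$, which the matrix does not record. The
main technical step is a lemma that eliminates these derivatives while
retaining almost all of the first-order information in the equations.

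The paper is arranged as follows. Section \ref{sec:back} gives definitions and
reviews earlier work. Section \ref{sec:upper} proves upper bounds on the
sparsity count, including the one for array codes. Section \ref{sec:main}
states the two main theorems and their consequences for compressed sensing.
Section \ref{sec:rel} develops the tools common to both theorems, which are
proved in Sections \ref{sec:first} and \ref{sec:second}. Section
\ref{sec:disc} discusses what remains open.

\section{Background}\label{sec:back}

\subsection{Reed--Solomon Matrices}

Throughout, $r\ge2$, logarithms written $\log$ are to base two, and $U$ is the
space of polynomials in $\F_q[X]$ of degree less than $r$.

\begin{definition}
Suppose $\Lambda\subseteq\F_q$ has $l\ge1$ elements. The \textbf{Reed--Solomon
matrix} $H_r(\Lambda)\in\{0,1\}^{lq\times q^r}$ has rows indexed by
$(a,b)\in\Lambda\times\F_q$ and columns indexed by $f\in U$. An entry equals
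one exactly when $f(a)=b$.
\end{definition}

Every column has $l$ ones. The choice $\Lambda=\F_q$ gives the matrix of DeVore
\cite{DeVore}. If $r=2$ and $l\ge3$, the associated bipartite graph has girth
six, and we obtain the Euler square matrices of \cite{NJS} that come from a
finite field. If in addition $q$ is prime and $\Lambda=\{0,\ldots,l-1\}$, we
obtain, up to permutations, the array code matrix used in \cite{LV}.

\subsection{Robust Sparse Recovery via Expansion}

\begin{definition}
Suppose $f\in S\subseteq U$. We say that $f$ has a \textbf{collision} at $a$ if
$f(a)=\tilde f(a)$ for some $\tilde f\in S\setminus\{f\}$. A nonempty set
$\Lambda$ is \textbf{$(K,\eps)$-separating} if every nonempty $S\subseteq U$
with $|S|\le K$ has a member with collisions at no more than $\eps|\Lambda|$
points of $\Lambda$.
\end{definition}

Removing such a member and repeating shows that
\begin{equation}\label{eq:exp}
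\sum_{a\in\Lambda}|\{f(a):f\in S\}|\ge(1-\eps)\,l\,|S|
\qquad\mbox{whenever }|S|\le K .
\end{equation}
That is, the graph of $H_r(\Lambda)$ is a \textbf{lossless expander}. The link
with basis pursuit is due to Berinde et al.\ \cite{BGIKS}. We write
$\sigma_k(x)$ for the $\ell_1$-distance from $x$ to the set of $k$-sparse
vectors.

\begin{theorem}\label{thm:bp}
(See \cite[Theorems 13.10 and 13.11]{FR}.) Suppose $A$ is binary with $l$ ones
per column, and that every $j\le2k$ columns have ones in at least $7lj/8$
distinct rows. Then $A$ has the robust null space property
\[
\|v_T\|_1\le\tfrac12\|v_{T^c}\|_1+\tfrac2l\|Av\|_1
\qquad(v\in\R^n,\ |T|\le k),
\]
and every solution of \eqref{eq:bp} satisfies
\begin{equation}\label{eq:rec}
\|\hat x-x\|_1\le6\,\sigma_k(x)+16\,\eta/l .
\end{equation}
\end{theorem}

Thus \eqref{eq:rec} holds for $H_r(\Lambda)$ if $\Lambda$ is
$(2k,1/8)$-separating.

\subsection{Expansion of Polynomial Codes: A Review}

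The guarantee of \cite{LV}, which builds on \cite{LX}, is $k<l/(r-1)$ for every
$\Lambda$. Lund and Potukuchi \cite{LP} proved that, for fixed $r$ and $\eps$,
a random set of $O(\sqrt K\log q)$ points expands sets of size $K$ in the sense
of list recovery, for $K$ up to a constant multiple of $q$. They conjectured
that $O(\log q)$ random points suffice. Hair and Sahai \cite{HS} reach lists of
size $2^{\Omega(l/\log l)}$ with random linear codes of fixed dimension, over
prime fields that are sufficiently large in terms of $l$. A related result on
projections of finite sets in the real plane is in \cite{MPS}. Since $m=lq$,
compressed sensing needs the field to be nearly as small as the sets being
expanded.

Explicit Reed--Solomon codes with strong list-decoding properties have recently
been constructed in \cite{AGG,CGG,YZ}. The codes of \cite{AGG} are subspace
designs over a subfield, a notion related to the conditions in Lemmas
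\ref{lem:curve} and \ref{lem:design} below. To our knowledge, none of these
works gives \eqref{eq:exp} with $K=q^{1-o(1)}$ and $l\le q^{1/2-\Omega(1)}$,
and the existence of such evaluation sets was not known.

Other algebraic codes are known to give lossless expanders of polylogarithmic
degree, and hence explicit binary matrices with
$k^{1+\delta}\,\mathrm{polylog}(n)$ rows. These are the Parvaresh--Vardy codes
\cite{GUV} and the multiplicity codes \cite{KT}. Our use of an interpolating
polynomial of least degree follows Kalev and Ta-Shma \cite{KT}. In their
setting each code symbol contains many derivatives of $f$, so that a collision
contradicts uniqueness for a differential equation. A Reed--Solomon symbol
contains no derivatives. Unobserved derivatives are also treated as variables
in the list decoder of \cite{BCPZZ}. Our contact equations are in the spirit of
the flecnode arguments of \cite{GK,GZ}, and our counting with high orders of
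vanishing is in the spirit of \cite{DKSS}.

\section{Upper Bounds on the Sparsity Count}\label{sec:upper}

We first record what cannot be achieved. Parts (a) and (b) below use standard
null vectors; the product in (a) is the cube construction of discrete
tomography \cite{MPS}.

\begin{theorem}\label{thm:upper}
Suppose that basis pursuit with $H=H_r(\Lambda)$ and $\eta=0$ recovers every
$k$-sparse vector.
\begin{enumerate}
\item[(a)] Then $k<q$ and $k<2^{l-1}$.
\item[(b)] If $\Lambda$ is an additive subgroup of $\F_q$, then $k<l$.
\item[(c)] If $H$ is an array code matrix with $l<q$, then
$k<2l(2+\log l)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $\R^n$ with the group algebra $\R[U]$, with basis elements $[f]$. The
block of $H$ indexed by $a$ is the algebra homomorphism $[f]\mapsto[f(a)]$.
Every nonzero null vector must have more than $2k$ nonzero entries.

If $B$ is an additive subgroup containing $\Lambda$, then
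$\sum_{b\in B}([b]-[X+b])$ is a null vector. This gives $k<q$ and (b). Next,
let $p$ be the characteristic, and choose $\beta\in\F_q$ with nonzero trace to
$\F_p$. The null vector $\prod_{a\in\Lambda}([0]-[\beta(X-a)])$ has at most
$2^l$ nonzero entries. It is not zero, because the character
$f\mapsto\exp(2\pi i\Tr(f'(0))/p)$ annihilates none of its factors. This
proves (a).

For (c), put $j=1+\lfloor\log l\rfloor<q$ and
\[
v=([0]-[X])^j\,([0]+[1]+\cdots+[2l-1])^j .
\]
This vector has at most $2lj(j+1)$ nonzero entries. The sign of each term
depends only on the coefficient of $X$, so $\|v\|_1=(4l)^j$. By telescoping,
$([0]-[a])([0]+\cdots+[2l-1])$ has norm at most $2l$ for $0\le a<l$. Hence
$\|Hv\|_1\le l(2l)^j<\|v\|_1$. The diagonal blocks of $HH^\top$ equal $qI$, the
other blocks have all entries one, and each block of $Hv$ has sum zero.
Therefore $\tilde v=H^\top Hv/q$ satisfies $H\tilde v=Hv$. Since
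$\|\tilde v\|_1\le\|Hv\|_1<\|v\|_1$, basis pursuit fails on $v$.
\end{proof}

\section{Construction of Nearly Optimal Evaluation Sets}\label{sec:main}

From now on $q=p^s$ with $p$ prime. The first main theorem attains the bound
$k<q$ up to a constant factor.

\begin{theorem}\label{thm:A}
For all $r,s\ge2$ there is a constant $C=C(r,s)$ with the following property.
For every prime $p\ge C$ one can construct, deterministically and in time
polynomial in $p$, a set $\Lambda\subseteq\F_q$ with $|\Lambda|\le q^{1/s}$
that is
\[
\bigl((\eps/C)^s q,\ \eps\bigr)\mbox{-separating for every }\eps\in(0,1).
\]
\end{theorem}

The second controls the dependence on $s$, so that $p$ can be very small
compared with $q$.

\begin{theorem}\label{thm:B}
There is an absolute constant $C$ with the following property. Suppose $r\ge2$
and $2\le c\le s$ are integers, and put $B=(rs)^{Ccr\log s}$. For every prime
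$p\ge B$ one can construct, deterministically and in time $p^{O(c)}$, a set
$\Lambda\subseteq\F_q$ with $|\Lambda|\le p^{c+2}$ that is
\[
\Bigl(h^{\,s-\lceil s/c\rceil},\ \frac{Bh\log p}{p}\Bigr)
\mbox{-separating for every integer }h\ge1 .
\]
\end{theorem}

Before proving these theorems, we work out the number of measurements.

\begin{corollary}\label{cor:cs}
Fix $r\ge2$ and $\delta>0$. For every sufficiently large $k$ there are explicit
matrices $H_r(\Lambda)$, with $n=q^r\ge k^r$ columns, that satisfy
\eqref{eq:rec} and have any one of the following sets of parameters:
\begin{enumerate}
\item[(a)] $q=O(k)$ and $l=O(k^\delta)$;
\item[(b)] $q\le k^{1+\delta}$ and $l\le\exp(O((\log\log k)^2))$;
\item[(c)] $m=lq\le k\exp\bigl(O((\log k)^{3/4}(\log\log k)^{1/2})\bigr)$.
\end{enumerate}
For $r=2$ these matrices have girth six.
\end{corollary}

\begin{proof}
For (a), use Theorem \ref{thm:A} with $s\ge1/\delta$, $\eps=1/8$, and a prime
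$p$ within a factor two of a large constant multiple of $k^{1/s}$.

For the other parts, put $L=\log\log k$ and let $2\le c\le(\log k)^{1/4}$.
Choose a prime $p$ with $\log p$ within one of $C'c^2L^2$, where $C'$ is large
in terms of $r$. If $s\le\log k$, then $\log B=O(cL^2)$, and so
$h=\lfloor p/(8B\log p)\rfloor$ is at least $p^{1-1/c}$. Take the least
$s\ge c$ for which
\[
(1-1/c)\bigl((1-1/c)s-1\bigr)\log p\ge\log(2k).
\]
Then indeed $s\le\log k$, and Theorem \ref{thm:B} gives a
$(2k,1/8)$-separating set with
\[
\log q\le(1+O(1/c))\log k+O(c^3L^2),\qquad\log l=O(c^3L^2).
\]
A large constant $c$ gives (b), and $c=\lfloor(\log k)^{1/4}L^{-1/2}\rfloor$
gives (c). The inequalities $q>k$ and $l\ge3$ follow from Theorem
\ref{thm:upper}(a).
\end{proof}

\begin{example}
Take $r=2$ and $q=p^{10}$, and let $k$ be a small constant multiple of
$q=\sqrt n$. The condition $k<l$ calls for $m=\Theta(k^2)=\Theta(n)$ rows. The
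random evaluation sets of \cite{LP} correspond to $m=O(k^{1.5}\log k)$. Theorem
\ref{thm:A} gives an explicit matrix of girth six with $m=O(k^{1.1})$.
\end{example}

\section{Polynomial Relations and Elimination}\label{sec:rel}

\subsection{Relations and Localization}

Write $\F=\F_p$ and $\E=\F_q$, and identify $\E$ with $\F^s$ by a basis. Assume
$p>r$. Let $t=(t_1,\ldots,t_d)$ and $\K=\F(t)$, so that $\E(t)=\K^s$. Fix
$g\in\E[t]$ of degree $\gamma\ge1$, and put $\rho_i=\partial g/\partial t_i$.
The set $\Lambda$ will be a subset of $g(\F^d)$.

For an $\F$-subspace $V\subseteq U$, write $V_\K=V\otimes_\F\K$. For
$v\in U_\K$, define
\[
x_j(v)=v^{(j)}(g(t))\in\K^s,\qquad0\le j<r,
\]
where the derivatives are taken in $X$. These $r$ blocks form a system of
linear coordinates on $U_\K$. We write $y$ for the block $x_0$, and
$\pi v=v(g(t))$ for its value at $v$.

For $P\in\F[t,x_0,\ldots,x_{r-1}]$ and $f\in U$, let $P[f]\in\F[t]$ be the
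value of $P$ at $f$. Let $dP[f]\in U_\K^*$ be its differential there, with $t$
treated as a scalar. If $P$ has total degree at most $D$, then $P[f]$, and the
entries of $dP[f]$ in an $\F$-basis of $U$, have degree at most $r\gamma D$.

\begin{definition}
The polynomial $P$ is a \textbf{relation} on $S\subseteq U$ if $P[f]=0$ in
$\F[t]$ for all $f\in S$. It is \textbf{visible} if $P\in\F[t,y]$. If $R$ is
visible and $S[R]:=\{f\in S:R[f]\ne0\}$ is nonempty, then $S[R]$ is the
\textbf{localization} of $S$ by $R$.
\end{definition}

The differential of a visible polynomial is also regarded as a linear form on
$\K^s$. Localization preserves relations, and successive localizations amount
to one localization by the product. A visible polynomial takes the same value
on the two members of a collision. Hence, for $f,\tilde f\in S$ and
$\tau\in\F^d$,
\begin{equation}\label{eq:loc}
R[f](\tau)\ne0\ \mbox{ and }\ \tilde f(g(\tau))=f(g(\tau))
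\quad\Longrightarrow\quad\tilde f\in S[R].
\end{equation}

Let $\partial_i$ be the derivation that extends $\partial/\partial t_i$ by
$\partial_ix_j=\rho_ix_{j+1}$, where $x_r=0$ and the product is that of
$\E(t)$. It differentiates in $t_i$ with the element of $U$ held fixed. Thus
$(\partial_iP)[f]=\partial_i(P[f])$ and, in an $\F$-basis of $U$,
$d(\partial_iP)[f]=\partial_i(dP[f])$. In particular, $\partial_i$ maps
relations to relations. It raises total degrees by at most $\gamma$. If $x_j$
is given \textbf{weight} $j$ and $t$ weight zero, it raises weights by at most
one.

\begin{lemma}\label{lem:const}
Suppose $P_1,\ldots,P_w$ are visible of degree at most $D$, where
$r\gamma D<p$, and let $f\in U$. Then the common kernel of the forms
$d(\partial^\mu P_j)[f]$, for $|\mu|\le rs$ and $j\le w$, equals $V_\K$ for an
$\F$-subspace $V\subseteq U$. Every $dP_j[f]$ vanishes on $\pi V_\K$.
\end{lemma}

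\begin{proof}
The span of the forms with $|\mu|\le i$ grows strictly with $i$ until it is
closed under differentiation. Since $\dim U_\K=rs$, the span for $i=rs$
contains all derivatives of the $dP_j[f]$. By Taylor's formula, the derivatives
of a polynomial vector of degree less than $p$ have the same $\K$-span as its
coefficient vectors, and these are defined over $\F$. The last assertion is the
case $\mu=0$.
\end{proof}

\begin{lemma}\label{lem:start}
Suppose $1\le w\le s$, $h\ge1$ is an integer, $1\le|S|\le h^{s-w+1}$, and
$D_0:=6drs\gamma h<p$. Then $S$ has a localization $S[R]$ with visible
relations $P_1,\ldots,P_w$ of degree at most $D_0$, such that $R$ is a
$w\times w$ minor of their Jacobian matrix with respect to $y$.
\end{lemma}

\begin{proof}
Select any $s-w+1$ coordinates of $y$. Consider the polynomials in $t$ and
these coordinates that have degree less than $2h$ in each selected coordinate,
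and degree at most $e=4drs\gamma h$ in $t$. They form a space of dimension
$(2h)^{s-w+1}\binom{e+d}{d}$. Being a relation on $S$ imposes at most
\[
|S|\binom{e+2rs\gamma h+d}{d}
\le h^{s-w+1}\Bigl(1+\frac1{2d}\Bigr)^d\binom{e+d}{d}
\]
linear conditions, which is fewer. So there is a nonzero relation of degree at
most $D_0$ in these variables. Let $P_1$ be one of least degree. It involves
some coordinate $y_i$, and $\partial P_1/\partial y_i$ is nonzero because
$D_0<p$. By minimality this derivative is not a relation, so we may localize
by it.

Do this $w$ times, each time selecting coordinates other than the pivots $y_i$
already used. The Jacobian matrix is triangular on the pivot columns, and its
minor there is the product of the localizing polynomials.
\end{proof}

\subsection{The Elimination Lemma}

Suppose we have equations that involve $N$ unobserved variables. The next lemma
says that, at some member of $S$, visible relations account for all but
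slightly more than $N$ dimensions of their differentials. Its degree bound is
linear in $D$, and is not exponential in $N$ unless $b$ is large.

\begin{lemma}\label{lem:elim}
Suppose $S\subseteq U$ is nonempty and that a vector $\lambda(f)\in\K^N$ is
given for each $f\in S$. Let $\G\subseteq\F[t,y,\lambda_1,\ldots,\lambda_N]$ be
a finite set of polynomials that vanish at $(y,\lambda)=(\pi f,\lambda(f))$ for
all $f\in S$. Suppose their degrees are at most $D$ in $(t,y)$ and at most $J$
in $\lambda$. Here $D,J,M,b$ are positive integers with
\[
N\le(1-1/b)M,\qquad D^+:=49(s+d)^2(5JM)^{2b}D<p .
\]
Let $\Omega(f)$ be the span of the forms $dP[f]$, where $P$ ranges over the
visible relations on $S$ of degree at most $D^+$. Then for some $f\in S$, the
differentials in $(y,\lambda)$ of the members of $\G$ at $(\pi f,\lambda(f))$
have rank less than $M$ modulo $\Omega(f)$.
\end{lemma}

\begin{proof}
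Suppose not. For this proof, replace the field of constants $\F$ by its
algebraic closure. Relations are defined by linear conditions over $\F$, so
this merely extends the scalars in $\Omega(f)$. As $S$ is finite, generic
linear combinations $G_1,\ldots,G_M$ of the members of $\G$ have differentials
that are independent modulo $\Omega(f)$ at \textit{every} $f\in S$.

\textbf{Step 1: Initial forms.} For visible $\varphi$, let $\ord_f\varphi$ be
its order of vanishing at $y=\pi f$, as a polynomial in $y$ over $\K$. Its
initial form at $f$ is the lowest homogeneous part of its Taylor expansion
there. Let $I_e$ be the ideal of those $\varphi$ with $\ord_f\varphi\ge e$ for
all $f\in S$. If $\deg\varphi\le D^+$, then $\varphi\in I_e$ exactly when all
its $y$-derivatives of order less than $e$ are relations.

Suppose $\deg\varphi\le D^+$, $\varphi\in I_e$ and $\ord_f\varphi=e$. We claim
that the initial form at $f$ is a polynomial in the linear forms of
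$\Omega(f)$. This is trivial for $e=0$. For $e\ge1$, its partial derivatives of
order $e-1$ are differentials of relations, and so belong to $\Omega(f)$.
Extend a basis of $\Omega(f)$ to a coordinate system. Since $e<p$, any monomial
involving one of the added coordinates would produce a derivative of order
$e-1$ outside $\Omega(f)$. This proves the claim.

\textbf{Step 2: A scale of slow growth.} Put $\sigma=s+d$, $\alpha=(5JM)^b$ and
$L=49\sigma^2\alpha$, so that $D^+=L\alpha D$. For $1\le j\le L$, let
$\delta_j$ be the dimension of the space of visible polynomials of degree at
most $j\alpha D$, modulo $I_{j\alpha+1}$. Let $\zeta(e)$ be the dimension of
the space of those of degree at most $e$, modulo $I_1$. Recording all
$y$-derivatives of order at most $j\alpha$ modulo $I_1$ shows that
$\delta_j\le(j\alpha+1)^s\zeta(j\alpha D)$.

For a graded monomial order, $\zeta(e)$ counts the standard monomials of $I_1$
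of degree at most $e$. Divisors of standard monomials are standard. Dividing
each exponent by $j$ and rounding down therefore shows that
$\zeta(je)\le j^\sigma\zeta(e)$. Also $\zeta(\alpha D)\le\delta_1$. Hence
\[
\delta_L\le(L\alpha+1)^sL^\sigma\delta_1\le L^{4\sigma}\delta_1
\le2^{L-1}\delta_1,
\]
where we used $4\sigma\log L\le4\sigma\sqrt L\le4L/7$. So we can fix $j<L$ with
$\delta_{j+1}\le2\delta_j$. Note that $\delta_j\ge1$.

\textbf{Step 3: Counting.} Let $W$ be a complement to $I_{j\alpha+1}$ in the
space of visible polynomials of degree at most $j\alpha D$. Consider the sums
\[
\Phi=\sum_{|\mu|\le\alpha}\varphi_\mu\,G_1^{\mu_1}\cdots G_M^{\mu_M},
\qquad\varphi_\mu\in W .
\]
The tuples $(\varphi_\mu)$ form a space of dimension
$\delta_j\binom{\alpha+M}{M}$. Requiring every coefficient of $\Phi$, as a
polynomial in $\lambda$, to lie in $I_{(j+1)\alpha+1}$ imposes at most
$\delta_{j+1}\binom{\alpha J+N}{N}$ linear conditions. Now
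\[
2\binom{\alpha J+N}{N}\le2(2\alpha J)^{(1-1/b)M}
\le\bigl(4J\alpha^{1-1/b}\bigr)^M<(\alpha/M)^M\le\binom{\alpha+M}{M}.
\]
Hence some nonzero tuple satisfies these conditions. The resulting $\Phi$ has
order greater than $(j+1)\alpha$ at every point $(\pi f,\lambda(f))$.

Let $e$ be the minimum of $|\mu|+\ord_f\varphi_\mu$ over all $\mu$ and all
$f\in S$, and let $f$ attain it. Nonzero elements of $W$ lie outside
$I_{j\alpha+1}$, so $e\le(j+1)\alpha$. The part of degree $e$ in the Taylor
expansion of $\Phi$ at $(\pi f,\lambda(f))$ is
\[
\sum_{\mu:\ |\mu|+\ord_f\varphi_\mu=e}
(\mbox{initial form of }\varphi_\mu)\,(dG_1)^{\mu_1}\cdots(dG_M)^{\mu_M}.
\]
By minimality, each $\varphi_\mu$ in this sum belongs to $I_{e-|\mu|}$. By Step
1, its initial form is a nonzero polynomial in $\Omega(f)$. Since the $dG_i$
are independent modulo $\Omega(f)$, the sum is nonzero. This contradicts the
order of vanishing of $\Phi$.
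\end{proof}

\subsection{Distinct Evaluation Points}

The map $g$ need not be injective on $\F^d$. The following lemma removes
repetitions.

\begin{lemma}\label{lem:set}
Suppose $g$ takes each value at most $Z$ times on $\F^d$. There is a set
$\Lambda\subseteq g(\F^d)$, computable from the list of values of $g$, with the
following property. Suppose every nonempty $S$ with $|S|\le K$ has a member
with a collision at $g(\tau)$ for at most $\eps p^d$ points $\tau\in\F^d$. Then
$\Lambda$ is $(K,2\eps(1+\log Z))$-separating.
\end{lemma}

\begin{proof}
Group the values of $g$ according to the interval $[2^i,2^{i+1})$ that contains
their multiplicity. Let $\Lambda$ be the group of largest total multiplicity.
Then $2^{i+1}|\Lambda|\ge p^d/(1+\log Z)$, while the given member has
collisions at no more than $\eps p^d/2^i$ points of $\Lambda$.
\end{proof}

\section{Sparsity Count Proportional to the Field Size}\label{sec:first}

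In this section we prove Theorem \ref{thm:A}. We take $d=1$ and write
$\partial=\partial_1$. The word ``bounded'' and the symbol $O$ refer to
constants that depend only on $r$ and $s$. Put $J_0=rs+1$ and $J=J_0+r$. We
begin by choosing $g$.

\begin{lemma}\label{lem:curve}
For $p$ sufficiently large in terms of $r$ and $s$, one can construct a
nonconstant $g\in\E[t]$ of bounded degree with the following properties.
\begin{enumerate}
\item[(a)] If $V\subseteq U$ is an $\F$-subspace of dimension at most $s$, then
$\pi$ is injective on $V_\K$, and evaluation at $g(\tau)$ is injective on $V$
for all but boundedly many $\tau\in\F$.
\item[(b)] Suppose $\dim V<s$, and let $\phi:V\to U$ be a polynomial map over
$\F$ of degree at most $J$, with $\phi(v)=v+(\mbox{terms of degree}\ge2)$. For
all but boundedly many $\tau\in\F$, the congruence
\begin{equation}\label{eq:jet}
u(g(\tau+z))\equiv\phi(v(z))(g(\tau+z))\pmod{z^{J+1}}
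\end{equation}
has no solution with $u\in U\setminus\{0\}$ and $v(z)\in zV[[z]]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g(\tau+z)=\sum_jg_jz^j$. For each $V$ and $\phi$ we find a nonzero
polynomial $\Psi$ over $\F$, in the $s(J_0+1)$ coordinates of
$(g_0,\ldots,g_{J_0})$, such that the desired property holds at $\tau$ whenever
$\Psi\ne0$. The polynomial $\Psi$ will not depend on $g$, and its degree will
be at most a bounded number $B_0$.

This suffices. Choose $g$ by Hermite interpolation so that, as $\tau$ runs
through $0,1,2,\ldots$, the vector $(g_0,\ldots,g_{J_0})$ runs through the grid
$\{0,\ldots,B_0\}^{s(J_0+1)}$. Then $g$ has bounded degree, and every $\Psi$
becomes a nonzero polynomial of bounded degree in $\tau$.

For (a), the nonzero elements of $V$ have at most $(r-1)(p^s-1)/(p-1)<p^s$
roots in total. So evaluation at some $a\in\E$ is injective on $V$. Take for
$\Psi$ a maximal minor of the evaluation map at $g_0$ that is nonzero when
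$g_0=a$. Its degree is at most $rs$.

For (b), take this minor and one coordinate of $g_1$ as factors of $\Psi$.
Suppose that they are nonzero and that \eqref{eq:jet} holds. Then $u(g_0)=0$,
so $u=\sum_{i\ge\kappa}u_i(X-g_0)^i$ with $u_\kappa\ne0$ and $1\le\kappa<r$.
The left side of \eqref{eq:jet} has order $\kappa$ in $z$. As evaluation at
$g_0$ is injective on $V$, it follows that $v(z)=\sum_{i\ge\kappa}v_iz^i$. For
$2\le j\le J_0$, comparing the coefficients of $z^{j+\kappa-1}$ expresses
\[
\kappa\,u_\kappa\,g_1^{\kappa-1}\,g_j
\]
as a polynomial of bounded degree in the coordinates of
$g_0,\ldots,g_{j-1}$, of $u_\kappa,\ldots,u_{r-1}$, and of
$v_\kappa,\ldots,v_{j+\kappa-1}$. Division in $\E$ is a rational operation of
bounded degree in the coordinates, with the norm as denominator. So we can
solve successively for $g_2,\ldots,g_{J_0}$.

Thus $(g_0,\ldots,g_{J_0})$ is a value of a rational map of bounded degree that
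depends only on $\phi$ and $\kappa$. Its arguments are the coordinates of
$g_0,g_1$, the $u_i$ and the $v_i$. Their number is at most
\[
(r+1)s+(s-1)J_0=s(J_0+1)-1 .
\]
The map has more components than arguments. Counting monomials shows that its
components satisfy a nonzero polynomial equation of bounded degree. Include one
such polynomial for each $\kappa$ as a further factor of $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Take $g$ from Lemma \ref{lem:curve}. Suppose $1\le|S|\le h^s$, where $h$ is a
positive integer and $p/h$ exceeds a sufficiently large bounded constant. We
show that some member of $S$ has a collision at $g(\tau)$ for only $O(h)$
values of $\tau$. All degrees below are $O(h)$, and hence less than $p$. Put
$N=(r-1)s$.

\textbf{Step 1: Saturating the relations.} We maintain a localization
$S'=S[R]$ and visible relations $P_1,\ldots,P_w$ on $S'$, such that some
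$w\times w$ minor of their Jacobian matrix divides $R$. The coordinates of $y$
used in that minor are called pivots. Lemma \ref{lem:start} provides these data
with $w=1$. Put
\[
\G_0=\{\partial^iP_j:0\le i\le rs+1,\ 1\le j\le w\}.
\]
Obtain $\G_{i+1}$ from $\G_i$ by adjoining all minors of order $N+w+1$ of the
Jacobian matrix of $\G_i$ with respect to $x_0,\ldots,x_{r-1}$. For $i\le J$,
the members of $\G_i$ have degree $O(h)$, and bounded degree in
$x_1,\ldots,x_{r-1}$. We claim that the data can be chosen so that $\G_J$
consists of relations on $S'$.

Certainly $\G_0$ consists of relations. Suppose $\G_i$ does, where $i<J$. Let
$S''$ be the set of $f\in S'$ at which the differentials of $\G_i$ have rank
greater than $N+w$. If $S''$ is empty, then $\G_{i+1}$ consists of relations.
Otherwise, apply Lemma \ref{lem:elim} to $S''$ and $\G_i$, with
$\lambda=(x_1,\ldots,x_{r-1})$ and $M=b=N+1$. It gives $f\in S''$ with
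$\dim\Omega(f)>w$. So there is a visible relation $P$ on $S''$, of degree
$O(h)$, such that $dP[f]$ is independent of the $dP_j[f]$. There are two cases.
\begin{itemize}
\item If $P$ is not a relation on $S'$, localize by $P$. This discards all of
$S''$, so $\G_{i+1}$ consists of relations on the new set.
\item If $P$ is a relation on $S'$, put $P_{w+1}=P$. Localize by a Jacobian
minor of order $w+1$ that is nonzero at $f$, and start again with $w+1$ in
place of $w$.
\end{itemize}
Since $w\le s$, the process ends after boundedly many steps. This proves the
claim, with $\deg R=O(h)$.

\textbf{Step 2: A local parametrization independent of $t$.} Fix $f\in S'$, and
let $V$ be given by Lemma \ref{lem:const}. The minors in $\G_1$ vanish at $f$,
so $\dim V\ge rs-(N+w)=s-w$. On the other hand, $\dim\pi V_\K\le s-w$. By Lemma
\ref{lem:curve}(a), $V$ has no subspace of dimension $s-w+1$. Hence
$\dim V=s-w<s$.

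Choose $Q=(Q_1,\ldots,Q_{N+w})$ among the $\partial^iP_j$ with $i\le rs$, so
that the differentials at $f$ are independent. Their common kernel is $V_\K$.
Write $U=V\oplus V'$ over $\F$, with coordinates $v$ and $v'$. The formal
implicit function theorem gives a power series $\psi(v)$, with coefficients in
$V'_\K$ and no terms of degree less than two, such that $Q[f+v+\psi(v)]=0$. For
any polynomial $G$, put $\bar G=G[f+v+\psi(v)]\in\K[[v]]$.

We show by induction on $i\le J$ that $\bar G$ has order greater than $i$ for
all $G\in\G_{J-i}$. For $i=0$ this holds because $G$ is a relation. Let
$i\ge1$. For each coordinate $v_a$, the chain rule gives
\[
\overline{\det(\partial Q/\partial v')}\cdot\frac{\partial\bar G}{\partial v_a}
=\overline{\det\bigl(\partial(Q,G)/\partial(v',v_a)\bigr)} .
\]
The first factor is a unit. By the Cauchy--Binet formula, the determinant on
the right is a $\K$-linear combination of members of $\G_{J-i+1}$. Thus all
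first derivatives of $\bar G$ have order greater than $i-1$. Since $\bar G$ has
no constant term and $p>J$, the induction is complete.

In particular, the series $\bar P_j$ and $\overline{\partial Q_j}$ have order
greater than $J$. Differentiating $Q[f+v+\psi(v)]=0$ with respect to $t$ gives
\[
\overline{\partial Q}+\overline{(\partial Q/\partial v')}\;
\frac{\partial\psi}{\partial t}=0 .
\]
So the coefficients of $\psi$ up to degree $J$ have derivative zero. They are
obtained from Taylor coefficients of $Q$ by boundedly many field operations, so
their numerators and denominators have degree $O(h)<p$. They are therefore
constants. Let $\phi$ be the truncation of $v+\psi(v)$ at degree $J$. Then
$\phi$ is defined over $\F$, and
\begin{equation}\label{eq:flat}
P_j[f+\phi(v)]\in\F[t,v]\ \mbox{ has order greater than $J$ in $v$},
\qquad1\le j\le w .
\end{equation}

\textbf{Step 3: Excluding collisions.} For all but $O(h)$ values $\tau\in\F$,
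we have $R[f](\tau)\ne0$, evaluation at $g(\tau)$ is injective on $V$, and the
conclusion of Lemma \ref{lem:curve}(b) holds for $\phi$. Suppose that $f$
collides with $f+u\in S$ at $g(\tau)$ for such a $\tau$. By \eqref{eq:loc},
$f+u\in S'$.

Evaluation at $g(\tau)$ maps $V$ injectively into the kernel of the Jacobian
matrix of $P_1,\ldots,P_w$ at $(\tau,f(g(\tau)))$. The pivot minor is nonzero
there, so the $s-w$ non-pivot coordinates are injective on that kernel.
Consequently, the map that sends $v$ to the non-pivot coordinates of
$\phi(v)(g(\tau+z))$ has invertible linear part at $z=0$. Also
$u(g(\tau))=0$. By Hensel's lemma there is $v(z)\in zV[[z]]$ such that
\[
(f+u)(g(\tau+z))\qquad\mbox{and}\qquad(f+\phi(v(z)))(g(\tau+z))
\]
have the same non-pivot coordinates. These two vectors agree at $z=0$. Both
solve $P_j(\tau+z,y)\equiv0\pmod{z^{J+1}}$ for all $j$: the first because
$f+u\in S'$, and the second by \eqref{eq:flat}. Since the pivot minor is a
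unit, their pivot coordinates also agree modulo $z^{J+1}$. This is
\eqref{eq:jet}, a contradiction.

Finally, apply Lemma \ref{lem:set} with $Z=\gamma$. For a large bounded
constant $C_1$, it gives a set $\Lambda$ of at most $p$ points that is
$(h^s,C_1h/p)$-separating for all $1\le h\le p/C_1$. Take
$h=\lfloor\eps p/C_1\rfloor$ and $C=2C_1$. If $h\ge1$, then
$h^s\ge(\eps/C)^sq$. If $h=0$, the assertion of the theorem is vacuous.
\end{proof}

\section{Matrices of Small Column Weight}\label{sec:second}

The constants in the preceding proof grow rapidly with $s$. To prove Theorem
\ref{thm:B}, we use several variables $t_i$, so that first derivatives suffice
to exclude collisions. We also eliminate the unobserved variables in
logarithmically many rounds. In this section implied constants are absolute,
$d=c+2$, and $w=\lceil s/c\rceil<s$.

\begin{lemma}\label{lem:design}
Under the hypotheses of Theorem \ref{thm:B}, one can construct $g\in\E[t]$ of
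degree $\gamma\le(rs)^{O(cr\log s)}$, with $\rho_1+\cdots+\rho_c=1$, such that
for every $\F$-subspace $V\subseteq U$ of dimension at most $s-w$:
\begin{enumerate}
\item[(a)] $\pi$ is injective on $V_\K$;
\item[(b)] if $x\in\E(t)$ and $\rho_ix\in\pi V_\K$ for all $i\le c$, then
$x=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\E=\F(\theta)$, and partition $\{0,\ldots,s-1\}$ into intervals
$I_1,\ldots,I_c$ of length at most $w$. Let $\chi_i\in\E[X]$ be the polynomial
of degree less than $s$ whose value at $\theta^{p^{s-j}}$ is one for
$j\in I_i$ and zero for the other $j$. Then $\chi_1+\cdots+\chi_c=1$.

\textbf{Step 1: Multipliers.} Suppose $W\subseteq\E$ is an $\F$-subspace of
dimension at most $s-w$, and $1\le e<r$. We claim that for some
$\tau\in\{0,\ldots,rs^2\}$ the map
\begin{equation}\label{eq:mult}
\E\to(\E/W)^c,\qquad x\mapsto\bigl(\chi_i(\tau)^ex\bmod W\bigr)_{i\le c}
\end{equation}
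is injective. Its matrix has entries in $\F[\tau]$, and its minors of order $s$
have degree less than $rs^2$. So it suffices to prove injectivity at
$\tau=\theta$, after extending scalars to $\E$.

Identify $\E\otimes_\F\E$ with $\E^s$ by $x\otimes a\mapsto(x^{p^j}a)_j$. At
$\tau=\theta$, multiplication by $\chi_i(\tau)^e$ becomes the coordinate
projection onto $I_i$. Choose $\F$-independent $\beta_1,\ldots,\beta_w\in\E$
that are orthogonal to $W$ under the trace form. Every $(z_j)\in W\otimes\E$
satisfies $\sum_j\beta_\nu^{p^j}z_j=0$ for $\nu\le w$. Since the Moore
determinant of independent elements is nonzero, no nonzero solution is
supported on an interval of length at most $w$. The claim follows.

\textbf{Step 2: A list containing an injective evaluation.} Put
\[
\mathcal E=\{\xi\chi_i(\tau):0\le\xi\le rs,\ 0\le\tau\le rs^2,\ i\le c\}.
\]
Fix $V$ with $\dim V\le s-w$. Let $\kappa(a)$ be the dimension of the kernel of
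evaluation at $a$ on $V$. We show that
\begin{equation}\label{eq:greedy}
\kappa(a')\le\Bigl(1-\frac1{cr}\Bigr)\kappa(a)
\qquad\mbox{for some }a'\in a+\mathcal E .
\end{equation}
Filter the kernel by the order of vanishing at $a$. This gives $1\le e<r$ and a
subspace $V_1\subseteq V$ of dimension at least $\kappa(a)/r$, whose elements
vanish to order at least $e$, and on which the $e$-th Taylor coefficient
$v\mapsto v_e$ is injective. Apply Step 1 to $W=\{v(a):v\in V\}$. For some $i$
and $\tau$, the map $v\mapsto\chi_i(\tau)^ev_e\bmod W$ has rank at least
$\kappa(a)/(cr)$ on $V_1$.

Choose elements of $V$ whose values at $a$ form a basis of $W$, and elements of
$V_1$ whose images form a basis of the range of this map. Evaluate them at
$a+\xi\chi_i(\tau)$, and divide the values in the second group by $\xi^e$. We
obtain at most $s$ vectors that are polynomials of degree less than $r$ in
$\xi$ and are independent at $\xi=0$. They are therefore independent for some
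$\xi\in\{1,\ldots,rs\}$. This proves \eqref{eq:greedy}.

Let $\mathcal L$ be the set of sums of $\lceil cr\ln s\rceil$ elements of
$\mathcal E$. Iterating \eqref{eq:greedy} from $a=0$ shows that, for every $V$,
some $a\in\mathcal L$ has $\kappa(a)=0$. Moreover
$|\mathcal L|\le(rs)^{O(cr\log s)}\le p$.

\textbf{Step 3: The polynomial.} By Lagrange interpolation, choose $G\in\E[X]$
of degree less than $|\mathcal L|$ with $\mathcal L\subseteq G(\F)$. Define
\[
g(t)=G(t_{c+1})+\sum_{i=1}^ct_i\,\chi_i(t_{c+2}).
\]
Then $\rho_i=\chi_i(t_{c+2})$ for $i\le c$. Given $V$, set $t_1=\cdots=t_c=0$,
and choose $t_{c+1}\in\F$ so that $a=G(t_{c+1})$ has $\kappa(a)=0$. Choose
$t_{c+2}\in\F$ so that \eqref{eq:mult} is injective for $e=1$ and
$W=\{v(a):v\in V\}$. At this point the linear map
\[
(v_1,\ldots,v_c,x)\mapsto\bigl(v_i(g(t))-\rho_ix\bigr)_{i\le c}
\]
is injective on $V^c\oplus\E$. It is therefore injective over $\K$, which gives
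both (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Take $g$ from Lemma \ref{lem:design}, and suppose $1\le|S|\le h^{s-w}$. We may
assume $Bh<p$, since otherwise there is nothing to prove. All degrees below are
at most $(rs)^{O(cr\log s)}h$, and hence less than $p$ when $C$ is large. By
Lemma \ref{lem:start}, after a localization we have visible relations
$P_1,\ldots,P_{w+1}$ of degree at most $D_0$, whose differentials are
independent at every remaining member. These relations are kept throughout.

A \textit{stage with $\nu$ free coordinates and degree $D\ge D_0$} consists of
a further localization $S'=S[R]$, visible relations $Q_1,\ldots,Q_{s-\nu}$ on
$S'$ of degree at most $D$, and indices $i_1,\ldots,i_{s-\nu}\le c$. We require
that the linear forms
\[
\ell_j(x)=dQ_j(\rho_{i_j}x),
\]
whose coefficients are visible polynomials, have a minor $\Delta$ of order
$s-\nu$ that divides $R$. Note that $\deg\Delta\le s(D+\gamma)\le2sD$.
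Initially $\nu=s$, $\Delta=1$ and $D=D_0$. We show that a stage with $\nu\ge1$
leads to one with at most $\nu/2$ free coordinates and degree $(rs)^{O(cr)}D$.

\textbf{Step 1: Solving for the derivatives.} Put
$\partial_0=\partial_1+\cdots+\partial_c$, so that $\partial_0x_e=x_{e+1}$. For
$1\le e<r$ we have the relations
\begin{equation}\label{eq:tri}
\partial_0^{e-1}\partial_{i_j}Q_j
=\ell_j(x_e)+(\mbox{a polynomial in }t,x_0,\ldots,x_{e-1}).
\end{equation}
They have weight at most $e$ and total degree at most $rD$. Let $\lambda$
collect, from each of $x_1,\ldots,x_{r-1}$, the $\nu$ coordinates not used in
$\Delta$. It has $N=(r-1)\nu$ entries. Setting \eqref{eq:tri} equal to zero and
using Cramer's rule for $e=1,\ldots,r-1$ in turn gives
\begin{equation}\label{eq:param}
x_e=X_e(t,y,\lambda)/\Delta^{a_e},\qquad1\le e<r .
\end{equation}
These equations hold at every member of $S'$. By the bound on the weights,
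$X_e$ has degree at most $e$ in $\lambda$. Each substitution multiplies the
remaining degree bounds by at most $(rs)^{O(1)}$. Hence $a_e\le(rs)^{O(r)}$,
and $X_e$ has degree at most $(rs)^{O(r)}D$ in $(t,y)$.

For $f\in S'$, let $\mathcal M_f\subseteq U_\K$ be the tangent space at $f$ to
the graph \eqref{eq:param}. It has $(y,\lambda)$ as linear coordinates.
Substitute \eqref{eq:param} into the relations $\partial^\mu P_j$, for
$|\mu|\le rs$ and $j\le w+1$, and clear the powers of $\Delta$. Call the
resulting family $\G$. Its members have degree at most $J=rs$ in $\lambda$ and
at most $(rs)^{O(r)}D$ in $(t,y)$. They vanish at every $f\in S'$. Their
differentials there are the restrictions of the $d(\partial^\mu P_j)[f]$ to
$\mathcal M_f$, multiplied by nonzero scalars.

\textbf{Step 2: Halving the number of free coordinates.} Apply Lemma
\ref{lem:elim} to $S'$ and $\G$, with
\[
M=N+1+\lfloor\nu/(2c)\rfloor,\qquad b=2cr .
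\]
Its hypothesis holds because $(b-1)(M-N)\ge N$, and we have
$D^+\le(rs)^{O(cr)}D$. Let $f$ be the member that it provides. Let
$T\subseteq\K^s$ be the common kernel of $\Omega(f)$, and let $V$ be the
subspace that Lemma \ref{lem:const} associates with $P_1,\ldots,P_{w+1}$ and
$f$. We have $\dim\pi V_\K\le s-w-1$. By Lemma \ref{lem:design}(a), $V$ has no
subspace of dimension $s-w$. So both parts of that lemma apply to $V$.

The space $\{v\in\mathcal M_f:\pi v\in T\}$ has dimension $\dim T+N$, and the
differentials of $\G$ have rank at most $M-1$ on it. Its intersection with
$V_\K$ therefore has dimension at least $\dim T-\nu/(2c)$. Since $\pi$ is
injective on $V_\K$,
\begin{equation}\label{eq:codim}
\dim\bigl(T/(T\cap\pi V_\K)\bigr)\le\nu/(2c).
\end{equation}
Let $\mathcal N=\{x\in\E(t):\rho_ix\in T\mbox{ for all }i\le c\}$. By Lemma
\ref{lem:design}(b), the map $x\mapsto(\rho_ix)_{i\le c}$ embeds $\mathcal N$
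in $c$ copies of the quotient in \eqref{eq:codim}. Hence
$\nu':=\dim\mathcal N\le\nu/2$.

Now $\mathcal N$ is the common kernel of the forms $x\mapsto dQ[f](\rho_ix)$,
where $i\le c$ and $Q$ is a visible relation on $S'$ of degree at most $D^+$.
Choose $s-\nu'$ of these forms that are independent, and localize by a maximal
minor that is nonzero at $f$. This is the required new stage.

\textbf{Step 3: Conclusion.} After at most $1+\log s$ rounds we reach a stage
with $\nu=0$. Then $\lambda$ is empty, and \eqref{eq:param} expresses every
derivative in terms of $t$ and $y$ alone. Fix $f\in S'=S[R]$. Suppose that
$R[f](\tau)\ne0$, and that $\tilde f\in S$ agrees with $f$ at $g(\tau)$. By
\eqref{eq:loc}, $\tilde f\in S'$. Since $\Delta$ divides $R$, we may evaluate
\eqref{eq:param} at $\tau$. It shows that $f$ and $\tilde f$ have the same
derivatives of all orders less than $r$ at $g(\tau)$. Thus $\tilde f=f$.

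So $f$ has collisions only at the images of zeros of $R[f]$. This is a nonzero
polynomial of degree at most $(rs)^{O(cr\log s)}h$. By the Schwartz--Zippel
lemma, it vanishes on at most a fraction $(rs)^{O(cr\log s)}h/p$ of $\F^d$.
Lemma \ref{lem:set}, with $Z=p^{c+2}$, now gives the required set $\Lambda$.
The polynomial $g$ and its values can be computed in time $p^{O(c)}$.
\end{proof}

\section{Discussion}\label{sec:disc}

Lotfi and Vidyasagar asked how the column weight must grow with the sparsity
count. For their array code matrices, their sufficient condition and Theorem
\ref{thm:upper}(c) determine the answer up to a factor $O(\log^2k)$, and it is
essentially linear. For Reed--Solomon matrices with fixed $r$ and
$q\le k^{1+\delta}$, the least possible column weight lies between $\log k$ and
$(\log k)^{O(\log\log k)}$. There is no conflict with their lower bound
$m\gtrsim k\sqrt n$, which concerns recovery that is certified by the girth.

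The results have three limitations. First, the proofs use a proper subfield, and
give no improvement when $q$ is prime. They also require the characteristic to
exceed the degrees of the auxiliary polynomials. Second, the evaluation points
are structured, so the conjecture of \cite{LP} on $O(\log q)$ random points
remains open. Third, the constants are large and the bound on $l$ in Theorem
\ref{thm:B} is at least exponential in $r$. The theorems are thus asymptotic
statements, intended for $n$ polynomial in $k$. We make no claim about the
problem sizes in the experiments of \cite{LV}.

The factor $\log s$ in the exponent of $B$ arises in two places, namely the
list in Lemma \ref{lem:design} and the number of rounds of elimination.
Removing it from both would give Reed--Solomon matrices of polylogarithmic
column weight.

\end{document}
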